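\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\be}{{\bm e}}
\newcommand{\bj}{{\bm j}}
\newcommand{\bl}{{\bm l}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dup}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
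\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Spectral and neural surrogates for diffusion on the torus:\\
exact worst-case exponents for small, Fourier-encoded inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Worst-case expression rates are determined for surrogates of the map $a\mapsto u$ defined by $-\nabla\cdot((1+a)\nabla u)=f$ on the $d$-dimensional torus. Inputs and outputs are represented in the Fourier basis, $f\ne0$ is smooth, and $a$ ranges over a sufficiently small ball of $H^\alpha$, where $\beta:=\alpha/d>1/2$. Polynomial surrogates have downward closed index sets. All rates refer to the size of the surrogate and are exact up to an arbitrarily small change of the exponent.

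Taylor truncation has rate $\beta-1/2$, as do Legendre truncation and sparse-grid interpolation on suitable small parameter boxes, and no choice of index sets improves this. Best polynomial surrogates have the larger rate $\min\{\beta,2\beta-1\}$, which is attained by randomly thinning and reweighting the Taylor series. Neither rate depends on the output norm $H^t$, $t\le1$, whereas ReLU networks have rate $\min\{\beta+(1-t)/d,2\beta\}$. On small parameter cubes of the same smoothness, the only change is that the best polynomial rate is $\beta$ throughout. For this equation, the classical uniform rate of sparse polynomial approximation is thus sharp for truncation and interpolation, but falls short of best $N$-term approximation by exactly $1/2$.
\end{abstract}

\section{Introduction}
An operator surrogate replaces the solution map of a partial differential equation (PDE) by an encoder, a finite-parametric map and a decoder. The middle map is typically a neural network (NN) or, for a \emph{spectral} surrogate, a sparse polynomial. Holomorphy of the solution map yields the same algebraic error bounds for both choices. For a concrete PDE, these bounds can be far below the accuracy of the encoder and decoder themselves. One would like to know how much of this loss comes from the analysis, how much from the way the surrogate is constructed, and how much from its architecture. We answer this question for the periodic diffusion equation near a constant coefficient.

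\subsection{Existing results}
Herrmann, Schwab and Zech \cite{HSZ} proved expression rates for holomorphic maps between Hilbert spaces, both for ReLU NNs and for componentwise sparse-grid interpolation; see also the survey \cite{SWZ}. Their main example is the coefficient-to-solution map of the diffusion equation on $\T^d$, with Fourier encoder and decoder. On a ball of $H^\alpha$, $\alpha>3d/2$, and with the error measured in $H^t$, $0\le t\le1$, surrogates of size $N$ achieve the error $O(N^{-\rho+\delta})$ for every $\delta>0$, where
\begin{equation}\label{eq:HSZ}
\rho=\min\Big\{\frac\alpha d-\frac32,\ \frac{\alpha+1-t}{2d}-\frac34\Big\};
\end{equation}
see \cite[Sec.~7.1]{HSZ}.

The underlying theory concerns affine coefficients $\bar a+\sum_jz_j\psi_j$, $|z_j|\le1$, with $(\|\psi_j\|_{L^\infty})_j\in\ell^p$, $p<1$. Taylor and Legendre truncation \cite{CDS} and sparse-grid interpolation \cite{CCS} then converge uniformly at the rate $1/p-1$ in the number of function-valued terms. Better rates are known for locally supported $\psi_j$ \cite{BCM}, but this improvement does not apply to trigonometric expansions.

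Lower bounds for \emph{classes} of holomorphic maps are proved in \cite{ADM,HWZ}. They rest on affine members of the class, and do not apply to a given PDE. For particular diffusion problems, lower bounds are derived from singular values in \cite{BCD}. Li and Zhang \cite{LZ} showed that holomorphic maps preserve the decay exponent of Kolmogorov widths. Widths and singular values, however, do not distinguish between surrogates with the same linear decoder.

On the neural side, rates have also been obtained by emulating iterative solvers \cite{KLM,La,MS}. The experiments in \cite{WHOZ}, which concern mean-square errors and training cost, favor polynomial surrogates for smooth inputs and Fourier neural operators for rough ones.

\subsection{Contributions}
We consider the example of \cite{HSZ} with nominal coefficient $1$ and a smooth source $f\ne0$. Let $\beta=\alpha/d>1/2$ and $t\le1$. The input set is either a small ball $B$ of $H^\alpha$, or the cube $Q$ of functions whose $j$-th Fourier coordinate is bounded by a small multiple of $j^{-\beta-1/2}$. We prove that the optimal worst-case exponents in $H^t$ are as follows.
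\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
 & interpolation, truncation & best polynomials & ReLU NNs\\\hline
ball $B$ & $\beta-\frac12$ & $\min\{\beta,2\beta-1\}$ & $\min\{\beta+\frac{1-t}d,2\beta\}$\\
cube $Q$ & $\beta-\frac12$ & $\beta$ & $\min\{\beta+\frac{1-t}d,2\beta\}$
\end{tabular}
\end{center}
The encoder and decoder are the Fourier ones, and index sets are downward closed. The first column refers to the schemes of Definition~\ref{def:scheme}, and its value is attained under the conditions in Theorem~\ref{thm:proj}(ii). For $d=2$, $\alpha=4$ and $t=0$, the rate \eqref{eq:HSZ} is $1/2$, while the three exponents are $3/2$, $2$ and $5/2$.

Our main results are the first two columns, which to our knowledge are new. On $Q$, the value $\beta-1/2$ is the limiting value of $1/p-1$. The rate of \cite{CDS,CCS} is therefore sharp for the methods analyzed there, for one fixed PDE. It is nevertheless \emph{not} the rate of best $N$-term polynomial approximation in the uniform norm. On $B$, the best polynomial rate changes its form at $\alpha=d$. Below this threshold, NNs are strictly better than polynomials even in the energy norm.

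The lower bounds come from Taylor terms of a large, fixed order $k$. Among $n$ Fourier modes of comparable frequency there are about $n^{k-1}$ tuples whose frequencies cancel. They contribute with a common sign if the input is concentrated at a point. A truncation with fewer terms misses most of this sum. A general polynomial can make up for the missing terms by enlarging the coefficients that it keeps. On the ball, inputs with only $k$ active modes limit this enlargement, which leads to the exponent $2\beta-1$.

Several tools have precedents. A gain of best approximation over thresholding in the uniform norm is known for trigonometric sums \cite{DT,Te}. Our sampling lemma is a variant of random tensor sparsification \cite{NDT,Bo}. We prove it by a reduction to sign vectors, in the spirit of \cite{BL}. The third column serves as a benchmark. Its upper bound uses the solver emulation of \cite{KLM,La}, combined with an error estimate in weak norms.

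\subsection{Layout}
Section~\ref{sec:setting} introduces the operator and the surrogate classes, and Section~\ref{sec:main} states the results. The lower and upper bounds for spectral surrogates are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:NN} treats NNs, and Section~\ref{sec:concl} discusses the scope of the results.

\subsection{Notation}
We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of the size parameters, the input and the surrogate, and $X\simeq Y$ if also $Y\lesssim X$. The $L^2$ inner product on $\T^d=\R^d/\Z^d$ is $\dup\cdot\cdot$. For $m\in\Z^d$ put $\langle m\rangle=\max\{1,|m|_\infty\}$. For scalar or vector-valued $u$ let
\[
\|u\|_{H^s}^2=\sum_m\langle m\rangle^{2s}|\hat u(m)|^2,\qquad \|u\|_{\cA}=\sum_m|\hat u(m)|.
\]
The set of finitely supported multiindices $\bnu\in\N_0^\N$ is $\cF$. Its unit elements are $\be_j$, and $|\bnu|=\sum_j\nu_j$. A set $\Lambda\subset\cF$ is \emph{downward closed} if $\bmu\le\bnu\in\Lambda$ implies $\bmu\in\Lambda$. We put $\bbP_\Lambda=\operatorname{span}\{\by^\bnu:\bnu\in\Lambda\}$.

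\section{Setting}\label{sec:setting}
\subsection{Encoder, decoder and input sets}
Let $(\xi_j)_{j\in\N}$ be the orthonormal basis of $L^2(\T^d)$ formed by tensor products of $1$, $\sqrt2\cos(2\pi lx)$ and $\sqrt2\sin(2\pi lx)$, $l\in\N$. Let $m(j)\in\N_0^d$ be the frequency vector of $\xi_j$. We order the basis so that $|m(j)|_\infty$ is nondecreasing. Then
\[
\lambda_j:=\langle m(j)\rangle\simeq j^{1/d},\qquad \|\xi_j\|_{L^\infty}\le\|\xi_j\|_\cA\le b:=2^{d/2}.
\]
The encoder maps $a$ to $\by=(\dup a{\xi_j})_j$, and we identify $a$ with $\by$. The decoder maps $(c_i)_i$ to $\sum_ic_i\xi_i$. In \cite{HSZ} both maps carry diagonal scalings, which do not affect the size of a surrogate.

For $\alpha>d/2$, $\beta=\alpha/d$ and $r>0$, the input sets are
\[
B=\{a:\|a\|_{H^\alpha}\le r\},\qquad Q=\{a:|y_j|\le rj^{-\beta-1/2}\text{ for all }j\}.
\]
On both sets, the dyadic blocks $I_l=\{j:2^l\le j<2^{l+1}\}$ satisfy
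\begin{equation}\label{eq:blocks}
\|\by_{I_l}\|_2\le C_02^{-\beta l},\qquad \|\by_{I_l}\|_1\le C_02^{-(\beta-1/2)l},
\end{equation}
where $C_0\ge r$ is a constant multiple of $r$. Hence the last condition below holds for all small $r$.

\begin{assumption}\label{ass}
The source $f\in C^\infty(\T^d)$ is real, has mean zero and is not identically zero. Moreover $\alpha>d/2$, $t\le1$, $K\in\{B,Q\}$, and
\[
\kappa:=\sup_{a\in K}b\|\by\|_1<1.
\]
\end{assumption}

In particular $\|a\|_{L^\infty}\le\|a\|_\cA\le\kappa$ on $K$.

\subsection{Operator $\cG$}
For $a\in K$, let $\cG(a)=u\in H^1(\T^d)$ be the mean zero solution of
\[
-\nabla\cdot((1+a)\nabla u)=f.
\]
Let $\Pi$ be the orthogonal projection of $L^2(\T^d)^d$ onto gradient fields. It is the Fourier multiplier with symbol $\Pi(m)=mm^\top/|m|_2^2$, $\Pi(0)=0$. Put $v=\nabla\cG(0)$, which is smooth and nonzero. For $w=\nabla\cG(a)$, the equation reads
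\begin{equation}\label{eq:neumann}
w+\Pi(aw)=v,\qquad\text{so that}\qquad w=\sum_{k\ge0}(-\Pi a)^kv.
\end{equation}
Here functions act as multiplication operators. It follows that $\|w\|_{L^\infty}\le\|v\|_\cA/(1-\kappa)$.

Inserting $a=\sum_jy_j\xi_j$ gives the Taylor series $\cG(a)=\sum_\bnu u_\bnu\by^\bnu$, where
\[
\nabla u_\bnu=(-1)^k\sum_{\be_{j_1}+\dots+\be_{j_k}=\bnu}\Pi\xi_{j_1}\cdots\Pi\xi_{j_k}v,\qquad k=|\bnu|.
\]
Consequently, for $\bz\ge0$ with $b\|\bz\|_1<1$,
\begin{equation}\label{eq:taylor}
\|u_\bnu\|_{H^1}\lesssim\|f\|_{H^{-1}}\frac{|\bnu|!}{\bnu!}b^{|\bnu|},
\qquad
\sum_\bnu\|u_\bnu\|_{H^1}\bz^\bnu\lesssim\frac{\|f\|_{H^{-1}}}{1-b\|\bz\|_1}.
\end{equation}
Since $\Pi$ is a Fourier multiplier, every frequency of $u_{\be_{j_1}+\dots+\be_{j_k}}$ has the form
\begin{equation}\label{eq:freq}
m_0+\tilde m_1+\dots+\tilde m_k,
\end{equation}
where $\hat f(m_0)\ne0$, and $\tilde m_i$ arises from $m(j_i)$ by changing the signs of some coordinates.

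\subsection{Surrogates}
The error of a surrogate $\tilde\cG$ is
\[
\err(\tilde\cG)=\sup_{a\in K}\|\cG(a)-\tilde\cG(a)\|_{H^t}.
\]
Sizes are counted as in \cite{HSZ}. A \emph{neural surrogate} is a feedforward ReLU NN placed between the encoder and the decoder. Its size is the number of nonzero weights and biases. A \emph{spectral surrogate} has the form
\begin{equation}\label{eq:spectral}
\tilde\cG(a)=\sum_ip_i(\by)\xi_i,\qquad p_i\in\bbP_{\Lambda_i},
\end{equation}
with downward closed, possibly empty sets $\Lambda_i$. Its size is $\sum_i|\Lambda_i|$.

The usual spectral surrogates obtain $p_i$ by a tensorized projection of $g_i:=\dup{\cG(\cdot)}{\xi_i}$. The following definition covers them simultaneously.

\begin{definition}\label{def:scheme}
A \emph{projection scheme} consists of numbers $\gamma_j>0$ with $b\sum_j\gamma_j<1$, a number $\tau\ge0$, and linear maps $\Delta_\nu$, $\nu\in\N_0$, on univariate polynomials. For all $\mu,\nu\in\N_0$ we require that $\Delta_\nu x^\mu$ has degree at most $\nu$, that it vanishes if $\nu>\mu$, and that
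\[
\sum_{\nu=0}^\mu\Delta_\nu x^\mu=x^\mu,\qquad \|\Delta_\nu x^\mu\|_{L^\infty(-1,1)}\le(1+\mu)^\tau .
\]
With $\pi_{j,\nu,\mu}(y)=\gamma_j^\mu(\Delta_\nu x^\mu)(y/\gamma_j)$, put
\begin{equation}\label{eq:Delta}
\Delta_\bnu g_i(\by)=\sum_{\bmu\in\cF}\dup{u_\bmu}{\xi_i}\prod_j\pi_{j,\nu_j,\mu_j}(y_j).
\end{equation}
A \emph{projection surrogate} is a spectral surrogate with $p_i=\sum_{\bnu\in\Lambda_i}\Delta_\bnu g_i$.
\end{definition}

By Lemma~\ref{lem:majorant} below, \eqref{eq:Delta} converges absolutely and uniformly on the box $\prod_j[-\gamma_j,\gamma_j]$. It thus defines a polynomial of degree at most $\nu_j$ in each $y_j$.

\begin{example}
Taylor truncation corresponds to $\Delta_\nu x^\mu=\delta_{\nu\mu}x^\mu$. For Legendre or Chebyshev truncation on the box, $\Delta_\nu$ is the orthogonal projection onto the $\nu$-th orthogonal polynomial, and $\tau=1$ is admissible. For sparse-grid interpolation, $\Delta_\nu$ is the difference of the interpolants of degrees $\nu$ and $\nu-1$ in a nested sequence of nodes with polynomially bounded Lebesgue constants. For small $r$, this includes the surrogates of \cite[Sec.~5]{HSZ}.
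\end{example}

\section{Main results}\label{sec:main}
The constants $c,C>0$ below are independent of $N\in\N$. They may depend on $d$, $\alpha$, $r$, $t$, $f$, $\delta$ and the projection scheme.

\subsection{Worst-case error for interpolation and truncation}
\begin{theorem}\label{thm:proj}
Let Assumption~\ref{ass} hold. Fix a projection scheme and $\delta>0$.
\begin{enumerate}
\item[(i)] Every projection surrogate of size at most $N$ satisfies
\[
\err(\tilde\cG)\ge cN^{-(\beta-1/2)-\delta}.
\]
\item[(ii)] Suppose that the scheme is Taylor truncation, or that $\gamma_j\lesssim j^{-\beta-1/2}$ and $3\cdot2^{\tau+1}(\kappa+b\sum_j\gamma_j)<1$. Then for every $N$ there is a projection surrogate of size at most $N$ with
\[
\err(\tilde\cG)\le CN^{-(\beta-1/2)+\delta}.
\]
\end{enumerate}
\end{theorem}

Part (i) holds for all downward closed index sets, so it also covers adaptively selected ones.

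\subsection{Worst-case error for best spectral surrogates}
If the coefficients in \eqref{eq:spectral} may be chosen freely, the rate is strictly larger for every $\beta>1/2$.

\begin{theorem}\label{thm:best}
Let Assumption~\ref{ass} hold and fix $\delta>0$. Put
\[
\rho_B=\min\{\beta,2\beta-1\},\qquad \rho_Q=\beta.
\]
\begin{enumerate}
\item[(i)] Every spectral surrogate of size at most $N$ satisfies $\err(\tilde\cG)\ge cN^{-\rho_K-\delta}$.
\item[(ii)] For every $N$ there is a spectral surrogate of size at most $N$ with $\err(\tilde\cG)\le CN^{-\rho_K+\delta}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:scalar}
The lower bounds in Theorems~\ref{thm:proj} and~\ref{thm:best} are proved for a single low Fourier coefficient of $\cG(a)$. They therefore also hold for polynomials with $N$ function-valued coefficients, as counted in \cite{CDS,CCS}. The lower bound $cN^{-\beta-\delta}$ holds for any $N$ monomials, downward closed or not.
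\end{remark}

\subsection{Worst-case error for neural surrogates}
\begin{theorem}\label{thm:NN}
Let Assumption~\ref{ass} hold, fix $\delta>0$, and put $\rho_{\rm NN}=\min\{\beta+(1-t)/d,2\beta\}$. Every neural surrogate of size at most $N$ satisfies $\err(\tilde\cG)\ge cN^{-\rho_{\rm NN}}$. For every $N$ there is one of size at most $N$ with $\err(\tilde\cG)\le CN^{-\rho_{\rm NN}+\delta}$.
\end{theorem}

Thus $\rho_{\rm NN}>\rho_K$ precisely if $t<1$, or if $K=B$ and $\alpha<d$.

\section{Proof of the lower bounds in Theorems~\ref{thm:proj} and~\ref{thm:best}}\label{sec:lower}
Some component of $v$ is not identically zero, and we take it to be $v_1$. Let $\xi=\sqrt2\sin(2\pi x_1)$, which is one of the $\xi_i$. Put $v^*=\nabla\xi/(4\pi^2)$ and
\[
g(a)=\dup{\cG(a)}\xi=\sum_{l\ge0}(-1)^l\dup{v^*}{(\Pi a)^lv}.
\]
By \eqref{eq:taylor}, $g$ is bounded and holomorphic on the complex ball $\|\by\|_1<1/(2b)$. By Cauchy's estimate, its partial derivatives of any fixed order are uniformly bounded for $\|\by\|_1\le1/(4b)$.

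For a spectral surrogate of size at most $N$, the component $h=\dup{\tilde\cG(\cdot)}\xi$ belongs to some $\bbP_\Lambda$ with $|\Lambda|\le N$. It suffices to bound from below
\[
E:=\sup_{a\in K}|g(a)-h(a)|\le\err(\tilde\cG).
\]
Throughout this section $k\ge3$ is fixed, and constants may depend on it.

\subsection{Auxiliary results}
Choose $x^0\in\T^d$ with $v_1(x^0)v_1^*(x^0)\ne0$. Let $A>k$ be an integer, to be fixed in the next proof. For $L\in\N$ put $n=L^d$. With $q_i=i$ for $i<k$ and $q_k=k(k-1)/2$, define
\[
F_i=\{\pm q_iALe_1+m':m'\in\Z^d,\ |m'|_\infty\le L\},\qquad
\phi_i(x)=\sum_{m\in F_i}e^{2\pi\mathrm im\cdot(x-x^0)} .
\]
The sets $F_1,\dots,F_k$ are disjoint and invariant under sign changes of coordinates. So the sets $J_i=\{j:m(j)\in F_i\}$ are disjoint, and $\phi_i$ is a real combination of the $\xi_j$, $j\in J_i$. We have $|J_i|\simeq n$ and $j\simeq n$ on $J:=\bigcup_iJ_i$. Furthermore,
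\[
|\dup{\phi_i}{\xi_j}|\le b,\qquad\|\phi_i\|_{L^\infty}\lesssim n,\qquad\|\phi_i\|_{L^2}\lesssim n^{1/2}.
\]
Let $\cJ=J_1\times\dots\times J_k$. For $\bj\in\cJ$ write $\partial_\bj=\partial_{y_{j_1}}\cdots\partial_{y_{j_k}}$.

\begin{lemma}\label{lem:resonance}
For a suitable $A$ and all large $L$, we have $|D^kg(0)[\phi_1,\dots,\phi_k]|\gtrsim n^{k-1}$.
\end{lemma}
\begin{proof}
Up to the sign $(-1)^k$, this derivative equals
\begin{equation}\label{eq:perm}
\sum_\pi\dup{\phi_{\pi(1)}v^*}{\Pi\phi_{\pi(2)}\cdots\Pi\phi_{\pi(k)}v},
\end{equation}
where $\pi$ runs over the permutations of $\{1,\dots,k\}$. The function $|\phi_i|^2$ is at most $4(2L+1)^d$ times a Fej\'er kernel centered at $x^0$. Hence $\|\phi_i(v-v(x^0))\|_{L^2}=o(n^{1/2})$ as $L\to\infty$, and likewise for $v^*$. Estimate the $k-2$ inner factors in $L^\infty$. This shows that replacing $v,v^*$ by the constants $v(x^0),v^*(x^0)$ changes \eqref{eq:perm} by $o(n^{k-1})$.

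After this replacement the phases involving $x^0$ cancel, and \eqref{eq:perm} becomes
\begin{equation}\label{eq:res}
\sum_\pi\sum_{\substack{m_i\in F_i\\m_1+\dots+m_k=0}}
v^*(x^0)^\top\,\Pi(m_{\pi(2)}+\dots+m_{\pi(k)})\cdots\Pi(m_{\pi(k)})\,v(x^0).
\end{equation}
Write $m_i=\epsilon_iq_iALe_1+m_i'$ with $\epsilon_i=\pm1$. Since $A>k$, the condition $\sum_im_i=0$ forces $\sum_i\epsilon_iq_i=0$. This means $\epsilon_1=\dots=\epsilon_{k-1}=-\epsilon_k$. Every nonempty proper subsum of the $\epsilon_iq_i$ is then a nonzero integer. So every matrix in \eqref{eq:res} equals $e_1e_1^\top+O(1/A)$, uniformly in $L$.

Fix $A$ so large that each summand differs from $v_1^*(x^0)v_1(x^0)$ by at most half the modulus of this number. Each choice of $m_1',\dots,m_{k-1}'$ with $|m_i'|_\infty\le L/k$ yields a summand. There are at least $(L/k)^{d(k-1)}$ such choices, and the claim follows.
\end{proof}

Put $\eta=c_0n^{-\beta-1/2}$. We take $c_0>0$ so small that, for all $L$, every $\by$ supported in $J$ with $\|\by\|_\infty\le b\eta$ belongs to $\frac12K$. This applies to the inputs
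\[
a_\bth=\eta\sum_{i=1}^k\theta_i\phi_i,\qquad\bth\in[0,1]^k.
\]
Their coordinates satisfy $\|\by\|_1\lesssim n\eta$, which tends to zero as $L\to\infty$.

\begin{lemma}\label{lem:key}
For all large $L$ and every polynomial $h$,
\begin{equation}\label{eq:key}
n^{k-1}\eta^k\lesssim E+\eta^k\sum_{\bj\in\cJ}\ \sup_{\bth\in[0,1]^k}|\partial_\bj h(a_\bth)|.
\end{equation}
\end{lemma}
\begin{proof}
Consider the mixed difference $\cM p=\sum_{\bth\in\{0,1\}^k}(-1)^{k-|\bth|}p(a_\bth)$. It annihilates the terms of $g$ of degree less than $k$. On the term of degree $k$ it gives $\eta^kD^kg(0)[\phi_1,\dots,\phi_k]$. At $a=a_\bth$, the term of degree $l>k$ has modulus
\[
|\dup{av^*}{(\Pi a)^{l-2}\Pi(av)}|\lesssim\|a\|_{L^2}^2\|a\|_{L^\infty}^{l-2}\lesssim n\eta^2(Cn\eta)^{l-2}.
\]
These terms sum to $O(n^{k-1}\eta^k\cdot n\eta)$. Lemma~\ref{lem:resonance} therefore gives $|\cM g|\gtrsim n^{k-1}\eta^k$. On the other hand, $|\cM g-\cM h|\le2^kE$ and
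\[
\cM h=\eta^k\sum_{\bj\in\cJ}\ \prod_{i=1}^k\dup{\phi_i}{\xi_{j_i}}\int_{[0,1]^k}\partial_\bj h(a_\bth)\,\mathrm d\bth .\qedhere
\]
\end{proof}

For $\bj\in\cJ$, let $N_\bj$ be the number of $\bnu\in\Lambda$ with support $\{j_1,\dots,j_k\}$. Since the $J_i$ are disjoint and $\Lambda$ is downward closed,
\begin{equation}\label{eq:Nj}
\sum_{\bj\in\cJ}N_\bj\le N,\qquad\text{and}\qquad \partial_\bj h\equiv0\ \text{ if }N_\bj=0.
\end{equation}
The next two lemmas control the remaining derivatives, first for projections and then for general polynomials.

\begin{lemma}\label{lem:majorant}
Fix a projection scheme and put $C_\tau=3\cdot2^{\tau+1}$. Then
\begin{equation}\label{eq:pi}
\sum_{\nu\ge0}|\pi_{j,\nu,\mu}(y)|\le\big(C_\tau(|y|+\gamma_j)\big)^\mu\qquad\text{for all }y\in\C.
\end{equation}
Moreover, there are $j_0\in\N$, $\varrho\ge\sum_{j\ge j_0}\gamma_j$ and $C<\infty$ with the following property. Suppose that $y_j\in[-\gamma_j,\gamma_j]$ for $j<j_0$, and that the other coordinates are complex with $\sum_{j\ge j_0}|y_j|\le\varrho$. Then \eqref{eq:Delta} converges absolutely and $\sum_\bnu|\Delta_\bnu g_i(\by)|\le C$ for all $i$.
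\end{lemma}
\begin{proof}
Let $R\ge1$. By the Bernstein--Walsh inequality, a polynomial of degree $\nu$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3R)^\nu$ on the complex disc of radius $R$. Taking $R=1+|y|/\gamma_j$, and using $\nu\le\mu$ and $1+\mu\le2^\mu$, gives \eqref{eq:pi}.

Choose $\vartheta>1$ and $\varrho>0$ with $\vartheta b\sum_j\gamma_j+2bC_\tau\varrho<1$. Then choose $j_0$ with $\sum_{j\ge j_0}\gamma_j\le\varrho$. For $y\in[-\gamma_j,\gamma_j]$, the sum in \eqref{eq:pi} is at most $(1+\mu)^{\tau+1}\gamma_j^\mu\lesssim(\vartheta\gamma_j)^\mu$. We use this for the finitely many $j<j_0$, and \eqref{eq:pi} for the others. The result is
\[
\sum_\bnu\prod_j|\pi_{j,\nu_j,\mu_j}(y_j)|\lesssim\bz^\bmu,\qquad
z_j=\begin{cases}\vartheta\gamma_j,&j<j_0,\\C_\tau(|y_j|+\gamma_j),&j\ge j_0.\end{cases}
\]
Since $b\|\bz\|_1$ is bounded away from $1$, \eqref{eq:taylor} concludes the proof. On the box one may replace $|y_j|$ by $\gamma_j$, so the convergence there is uniform.
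\end{proof}

The second lemma is a Bernstein inequality of hyperbolic cross type. We include the standard dyadic argument.

\begin{lemma}\label{lem:bernstein}
Let $\Gamma\subset\N_0^k$ be finite and downward closed, and let $M=|\Gamma\cap\N^k|\ge1$. Then every $p\in\bbP_\Gamma$ satisfies
\[
|\partial_1\cdots\partial_kp(0)|\le C_kM\log^k(2M)\,\|p\|_{L^\infty([-1,1]^k)}.
\]
\end{lemma}
\begin{proof}
For $l\ge-1$, let $V_l$ multiply the Chebyshev coefficient of degree $\nu$ by $\min\{1,(2-2^{-l}\nu)_+\}$. These de la Vall\'ee Poussin means have norm at most $3$ on $C([-1,1])$. The multiplier of $U_l=V_l-V_{l-1}$ vanishes unless $2^{l-1}<\nu<2^{l+1}$. Put $U_\bl=\bigotimes_iU_{l_i}$. Since $V_{-1}$ maps to constants,
\[
\partial_1\cdots\partial_kp=\sum_{\bl\in\N_0^k}\partial_1\cdots\partial_kU_\bl p.
\]
If $U_\bl p\ne0$, then some $\bnu\in\Gamma$ has $\nu_i>2^{l_i-1}$ for all $i$. Downward closedness gives $2^{|\bl|-k}\le\prod_i\nu_i\le M$. So at most $(k+1+\log_2M)^k$ terms occur. Apply Bernstein's inequality $|q'(0)|\le\deg(q)\|q\|_{L^\infty(-1,1)}$ in each variable. It bounds each term at $0$ by $2^{|\bl|+k}6^k\|p\|_{L^\infty}\le24^kM\|p\|_{L^\infty}$.
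\end{proof}

\subsection{Proof of Theorem~\ref{thm:proj}(i)}
For large $L$, the coordinates of $a_\bth$ are supported in $J\subset\{j\ge j_0\}$ and have $\ell^1$ norm at most $\varrho/2$. Lemma~\ref{lem:majorant} and Cauchy's estimate on discs of radius $\varrho/(2k)$ give $|\partial_\bj h(a_\bth)|\lesssim1$, uniformly in $\Lambda$. By \eqref{eq:key} and \eqref{eq:Nj},
\[
n^{k-1}\eta^k\le C(E+N\eta^k).
\]
Choose $L$ large enough for the preceding lemmas, with $n^{k-1}\ge2CN$ and $n^{k-1}\simeq N$. Then
\[
E\gtrsim N\eta^k\simeq N^{-(\beta-\frac12)-\frac{\beta+1/2}{k-1}}.
\]
The claim follows by taking $k$ large.\qed

\subsection{Proof of Theorem~\ref{thm:best}(i)}
\textbf{Step 1.} We show that there is $c_1>0$ such that, for large $L$,
\begin{equation}\label{eq:many}
|\{\bj\in\cJ:|\partial_\bj g(0)|\ge c_1\}|\gtrsim n^{k-1}.
\end{equation}
Lemma~\ref{lem:resonance} gives $\sum_\bj|\partial_\bj g(0)|\gtrsim n^{k-1}$. The number $\partial_\bj g(0)$ depends linearly on $v$, and the Fourier mode $m_0$ of $v$ contributes $O(|\hat v(m_0)|)$ to it. By \eqref{eq:freq}, for given $m_0,j_1,\dots,j_{k-1}$ this contribution is nonzero for only $O(1)$ values of $j_k$. As $v$ is smooth,
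\[
\sum_{\bj\in\cJ}|\partial_\bj g(0)|^{1/2}\lesssim n^{k-1}\sum_{m_0}|\hat v(m_0)|^{1/2}\lesssim n^{k-1}.
\]
So the tuples with $|\partial_\bj g(0)|<c_1$ contribute $O(c_1^{1/2}n^{k-1})$ to $\sum_\bj|\partial_\bj g(0)|$. Since every term is $O(1)$, \eqref{eq:many} follows for small $c_1$.

\textbf{Step 2.} We prove $E\gtrsim N^{-\beta-\delta}$ for both input sets. Let $a=\eta\sum_{j\in J}\epsilon_j\xi_j\in K$, with independent uniform signs $\epsilon_j$. As a function of the signs, each monomial is a multiple of one Walsh function. Hence $h(a)$ has at most $N$ nonzero Walsh coefficients.

The Walsh coefficient $\mathbb E[g(a)\epsilon_{j_1}\cdots\epsilon_{j_k}]$ is $\eta^k$ times an average of $\partial_\bj g$ over points with $\|\by\|_1\lesssim n\eta$. It therefore equals $\eta^k(\partial_\bj g(0)+O(n\eta))$. Choose $L$ large, with $n^{k-1}\simeq N$, so that the set in \eqref{eq:many} has at least $2N$ elements. Parseval's identity gives
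\[
E\gtrsim N^{1/2}\eta^k\simeq N^{-\beta-\frac{\beta+1/2}{k-1}}.
\]
For large $k$ this is the claimed bound. Downward closedness was not used in this step.

\textbf{Step 3.} Let $K=B$. We prove $E\gtrsim N^{-(2\beta-1)-\delta}$. Put $\zeta=c_2n^{-\beta}$, with $c_2>0$ so small that
\[
a_{\bth,\bj}(x):=a_\bth+\zeta\sum_{i=1}^kx_i\xi_{j_i}\in B\qquad\text{for all }\bth\in[0,1]^k,\ \bj\in\cJ,\ x\in[-1,1]^k.
\]
Fix $\bth$, and fix $\bj$ with $N_\bj\ge1$. Let $q$ be the Taylor polynomial of total degree $k-1$ of $x\mapsto g(a_{\bth,\bj}(x))$ at $0$. Then $p(x)=h(a_{\bth,\bj}(x))-q(x)$ satisfies $|p|\lesssim E+\zeta^k$ on $[-1,1]^k$. Moreover $p\in\bbP_\Gamma$, where
\[
\Gamma=\{(\nu_{j_1},\dots,\nu_{j_k}):\bnu\in\Lambda\}\cup\{\bmu\in\N_0^k:|\bmu|<k\}.
\]
This set is downward closed, and $|\Gamma\cap\N^k|=N_\bj$. Since $\partial_1\cdots\partial_kp(0)=\zeta^k\partial_\bj h(a_\bth)$, Lemma~\ref{lem:bernstein} yields
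\[
|\partial_\bj h(a_\bth)|\lesssim N_\bj\log^k(2N)\,(1+\zeta^{-k}E).
\]
Insert this into \eqref{eq:key}, and use \eqref{eq:Nj} and $\eta/\zeta\simeq n^{-1/2}$. We obtain
\[
n^{k-1}\eta^k\lesssim E+N\log^k(2N)\big(\eta^k+n^{-k/2}E\big).
\]
Choose $n\simeq N^{2/k}$, with a sufficiently large constant factor. Because $2(k-1)/k>1$, the term $N\log^k(2N)\eta^k$ can be absorbed on the left. Thus
\[
\log^k(2N)\,E\gtrsim n^{k-1}\eta^k\simeq n^{k/2-1-k\beta}\simeq N^{-(2\beta-1)-2/k}.
\]
Taking $k$ large completes the proof.\qed

\section{Proof of the upper bounds in Theorems~\ref{thm:proj} and~\ref{thm:best}}\label{sec:upper}
It suffices to treat $t=1$. Let $S_L$ be the Fourier projection onto the frequencies $|m|_\infty\le L$. We write $u^L_\bnu$ for the Taylor coefficients that belong to the source $S_Lf$. Since $f$ is smooth, $\|f-S_Lf\|_{H^{-1}}$ decays faster than every power of $L$.

Throughout, $0<\eps<\min\{1,\beta-1/2\}$ is small, and constants may depend on it. Bounded sizes are covered by the zero surrogate.

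\subsection{Proof of Theorem~\ref{thm:proj}(ii)}
We use the weighted summability argument of \cite{CDS}, and count the output modes by \eqref{eq:freq}.

For $a\in K$ put $z_j=|y_j|$ in the Taylor case, and $z_j=C_\tau(|y_j|+\gamma_j)$ otherwise. By assumption, $b\|\bz\|_1$ is bounded away from $1$ on $K$. By \eqref{eq:blocks}, $\sum_jj^{\beta-1/2-\eps}z_j\lesssim1$. Hence there are $\vartheta>1$ and $c>0$ such that the weights $\omega_j=\max\{\vartheta,cj^{\beta-1/2-\eps}\}$ satisfy
\[
\sup_{a\in K}b\sum_j\omega_jz_j<1.
\]
For $W\ge1$, let $L=W^\eps$ and $\Lambda^W=\{\bmu:\prod_j\omega_j^{\mu_j}\le W\}$. Let $\Lambda_i$ be the downward closure of $\{\bmu\in\Lambda^W:\dup{u_\bmu^L}{\xi_i}\ne0\}$.

By \eqref{eq:freq}, $u^L_\bmu$ has $O(L^d\prod_j(1+2\mu_j)^d)$ nonzero coordinates. The downward closure of $\{\bmu\}$ has $\prod_j(1+\mu_j)$ elements. For every $p>1/(\beta-1/2-\eps)$ we obtain
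\[
\sum_i|\Lambda_i|\lesssim L^d\sum_{\bmu\in\Lambda^W}\prod_j(1+\mu_j)^{2d+1}
\le L^dW^p\prod_j\sum_{\mu\ge0}(1+\mu)^{2d+1}\omega_j^{-p\mu}\lesssim W^{p+d\eps}.
\]
The product converges because $\omega_j\ge\vartheta$ and $\sum_j\omega_j^{-p}<\infty$.

The operator $\sum_{\bnu\in\Lambda_i}\Delta_\bnu$ reproduces $\by^\bmu$ for $\bmu\in\Lambda_i$. For any other $\bmu$, its error is $\sum_{\bnu\notin\Lambda_i}\Delta_\bnu\by^\bmu$. This has modulus at most $\bz^\bmu$, trivially in the Taylor case and by \eqref{eq:pi} otherwise. Minkowski's inequality and \eqref{eq:taylor} now give
\begin{align*}
\|\cG(a)-\tilde\cG(a)\|_{H^1}
&\le\sum_\bmu\bz^\bmu\Big(\sum_{i:\,\bmu\notin\Lambda_i}\lambda_i^2\dup{u_\bmu}{\xi_i}^2\Big)^{1/2}\\
&\le\sum_{\bmu\notin\Lambda^W}\bz^\bmu\|u_\bmu\|_{H^1}+\sum_{\bmu\in\Lambda^W}\bz^\bmu\|u_\bmu-u^L_\bmu\|_{H^1}\lesssim W^{-1}.
\end{align*}
Since $p+d\eps$ can be taken arbitrarily close to $1/(\beta-1/2)$, the claim follows.\qed

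\subsection{A sparsification lemma}
We identify a real array $T$ of format $n_0\times\dots\times n_k$ with a multilinear form. A \emph{line} of $T$ is obtained by fixing all indices but one.

\begin{lemma}\label{lem:sparse}
Let $k\ge1$ and $R\in\N$. Suppose that the entries of $T$ have modulus at most $1$, and that each line contains at most $D$ nonzero entries. Put
\[
P=\prod_{i=1}^kn_i,\qquad n_*=\max_{1\le i\le k}n_i,\qquad G=1+\frac{DP}{Rn_*},\qquad\cL=\prod_{i=0}^k2\log(3n_i).
\]
Then there is an array $\tilde T$ with at most $n_0G$ nonzero entries such that, for all $x_i\in\R^{n_i}$,
\begin{align}
\|(T-\tilde T)(\cdot,x_1,\dots,x_k)\|_2&\le\cL R\sqrt D\,\prod_{i=1}^k\|x_i\|_2,\label{eq:sp2}\\
\|(T-\tilde T)(\cdot,x_1,\dots,x_k)\|_2&\le\cL R\sqrt{G\max\{n_0,n_*\}}\,\prod_{i=1}^k\|x_i\|_\infty.\label{eq:spinf}
\end{align}
\end{lemma}
\begin{proof}
At most $DP/n_*$ nonzero entries share a given zeroth index. Split them into at most $G$ groups with at most $R$ elements each. Independently in each group, select one entry uniformly at random, multiply it by the size of the group, and set the others to zero. The resulting array $\tilde T$ has at most $n_0G$ nonzero entries, and $Z=T-\tilde T$ has mean zero.

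First let $x_i\in\{0,\pm1\}^{n_i}$ have $s_i\ge1$ nonzero entries, for $0\le i\le k$. Put $s=\max_is_i$. Let $M$ be the number of groups that meet the product of the supports. Count the nonzero entries along lines in the direction of the largest support, or count the groups by their zeroth index. This gives
\begin{equation}\label{eq:M}
M\le\min\{Ds_0\cdots s_k/s,\ s_0G\}.
\end{equation}
The number $\tilde T(x_0,\dots,x_k)$ is a sum of $M$ independent variables with values in $[-R,R]$. Put $\ell=\sum_{i=0}^k\log(3n_i)\ge2$. By Hoeffding's inequality, the bound
\begin{equation}\label{eq:hoeff}
|Z(x_0,\dots,x_k)|\le2R\sqrt{Ms\ell}
\end{equation}
fails with probability at most $2e^{-2s\ell}$. There are at most $\prod_i(2n_i+1)^s\le e^{s\ell}$ tuples of sign vectors with a given $s$. Since $\sum_{s\ge1}2e^{-s\ell}<1$, some realization satisfies \eqref{eq:hoeff} for all tuples. For this realization, \eqref{eq:M} gives
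\begin{equation}\label{eq:flat}
|Z(x_0,\dots,x_k)|\le2R\sqrt\ell\,\min\Big\{\sqrt{Ds_0\cdots s_k},\ \sqrt{s_0G\max\{n_0,n_*\}}\Big\}.
\end{equation}

Now let $x\in\R^n$ be arbitrary. Let $x_1^*\ge\dots\ge x_n^*$ be the moduli of its entries, and put $x_{n+1}^*=0$. Then $x=\sum_sc_s\sigma_s$, where $c_s=x_s^*-x_{s+1}^*\ge0$ and $\sigma_s\in\{0,\pm1\}^n$ has $s$ nonzero entries. We have
\[
\sum_sc_s=\|x\|_\infty,\qquad \sum_sc_s\sqrt s\le\sum_s\frac{x_s^*}{\sqrt s}\le\sqrt{\log(3n)}\,\|x\|_2.
\]
Decompose every argument of $Z$ in this way, apply \eqref{eq:flat}, and take the supremum over $\|x_0\|_2\le1$. Since $\ell\le\cL$ and $k\ge1$, we have $2\sqrt\ell\prod_{i=0}^k\sqrt{\log(3n_i)}\le\cL$. Both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:best}(ii)}
Let $N$ be a large power of two. We write $X\lessapprox Y$ if $X\le C_\eps N^{C\eps}Y$, where $C$ depends only on $d$ and $\alpha$. As $\eps$ is arbitrary, it suffices to construct a spectral surrogate of size $\lessapprox N$ and error $\lessapprox N^{-\rho_K}$.

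\textbf{Step 1.} We truncate the data. Let $a_N=\sum_{j<N}y_j\xi_j$. Subtracting the equations \eqref{eq:neumann} for $a$ and $a_N$ gives
\[
\|\cG(a)-\cG(a_N)\|_{H^1}\lesssim\|a-a_N\|_{L^2}\|\nabla\cG(a)\|_{L^\infty}\lesssim N^{-\beta}.
\]
Replacing $f$ by $S_Lf$ with $L=N^\eps$ costs another $O(N^{-\beta})$. It remains to approximate $\sum_\bnu u_\bnu^L\by^\bnu$, where the sum is over $\bnu$ supported in $\{j<N\}$.

\textbf{Step 2.} We split this series into pieces. Fix $\vartheta\in(1,1/\kappa)$ and put $C_1=1+4bC_0/(1-\vartheta\kappa)$. Choose an integer $l_0\ge1/\eps$ with $\sum_{l\ge l_0}C_1l2^{-\eps l}\le1/2$. For a tuple $\bl=(l_1,\dots,l_k)$ of any length $k\ge0$, with $l_0\le l_i<\log_2N$, put $P_\bl=2^{l_1+\dots+l_k}$. Then
\begin{equation}\label{eq:levels}
\sum_\bl P_\bl^{-\eps}\prod_{i=1}^k(C_1l_i)\le2,\qquad 2^k\le P_\bl^\eps.
\end{equation}
Let $\bmu$ range over the multiindices supported in $\{j<2^{l_0}\}$. The series is the sum over all pairs $(\bmu,\bl)$ of the pieces
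\begin{equation}\label{eq:piece}
\by^\bmu\sum_{\bj\in I_{l_1}\times\dots\times I_{l_k}}U_\bmu(\bj)\,y_{j_1}\cdots y_{j_k},
\qquad U_\bmu(\bj)=\frac{\bnu!}{k!}u^L_{\bmu+\bnu},\quad\bnu=\be_{j_1}+\dots+\be_{j_k}.
\end{equation}
By \eqref{eq:taylor},
\[
\|U_\bmu(\bj)\|_{H^1}\le\Theta_{\bmu,k}:=C\frac{(|\bmu|+k)!}{\bmu!\,k!}b^{|\bmu|+k}.
\]
For $a\in K$, the multinomial theorem yields
\begin{equation}\label{eq:low}
\sum_\bmu\vartheta^{|\bmu|}\Theta_{\bmu,k}|\by^\bmu|
\le Cb^k\sum_{p\ge0}\binom{p+k}k(\vartheta\kappa)^p
=\frac{Cb^k}{(1-\vartheta\kappa)^{k+1}}.
\end{equation}
By \eqref{eq:blocks}, the piece \eqref{eq:piece} has norm at most $\Theta_{\bmu,k}|\by^\bmu|C_0^kP_\bl^{1/2-\beta}$.

Put $\chi=2$ if $K=B$, and $\chi=\beta/(\beta-1/2)$ if $K=Q$. Discard all pieces with $P_\bl>N^\chi$ or $\vartheta^{|\bmu|}>N^\beta$. By \eqref{eq:levels} and \eqref{eq:low}, the resulting error is
\[
\lesssim N^{-\chi(\beta-1/2-\eps)}+N^{-\beta}\lessapprox N^{-\rho_K}.
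\]
The remaining pieces satisfy $|\bmu|\lesssim\log N$ and $2^k\lessapprox1$. By \eqref{eq:levels}, their number is $O((\log N)^{2^{l_0}}N^{\chi\eps})\lessapprox1$.

\textbf{Step 3.} We sparsify a remaining piece. Write $P=P_\bl$ and consider the array
\[
T(i,j_1,\dots,j_k)=\lambda_i\dup{U_\bmu(\bj)}{\xi_i}/\Theta_{\bmu,k}.
\]
Its entries have modulus at most $1$. Suppose that an entry is nonzero. Then by \eqref{eq:freq}, for each coordinate $c\in\{1,\dots,d\}$ there are signs such that
\begin{equation}\label{eq:select}
|m(i)_c\pm m(j_1)_c\pm\dots\pm m(j_k)_c|\le L':=L+|\bmu|\lambda_{2^{l_0}}\lessapprox1.
\end{equation}
This condition is symmetric in the $k+1$ indices, and at most $2^d$ basis functions share a frequency vector. So each line of $T$ contains at most
\[
D=\big(2^{k+1}(2L'+1)\big)^d\lessapprox1
\]
nonzero entries.

If $P\le N$, we keep $\tilde T=T$. It has at most $DP\lessapprox N$ nonzero entries.

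If $P>N$, put $n_i=2^{l_i}$ for $1\le i\le k$, so that $n_*\le N$. By \eqref{eq:select}, the output index $i$ can be restricted to a set with
\[
n_0\lesssim(L'+kn_*^{1/d})^d\lessapprox n_*
\]
elements. Apply Lemma~\ref{lem:sparse} with $R=\lceil P/N\rceil\le2P/N$. Then $G\le2DN/n_*$, and hence $G\max\{n_0,n_*\}\lessapprox N$. In particular, $\tilde T$ has $\lessapprox N$ nonzero entries. Also $\cL\lessapprox\prod_{i=1}^k(4l_i)$.

In both cases we replace the piece \eqref{eq:piece} by
\[
\Theta_{\bmu,k}\,\by^\bmu\sum_{i,\bj}\tilde T(i,\bj)\,y_{j_1}\cdots y_{j_k}\,\lambda_i^{-1}\xi_i .
\]
Let $\tilde\cG$ be the sum of these polynomials over the remaining pieces. The downward closure of each monomial in it has at most $2^k(1+|\bmu|)^{2^{l_0}}\lessapprox1$ elements. Thus $\tilde\cG$ is a spectral surrogate of size $\lessapprox N$.

\textbf{Step 4.} We sum the sparsification errors. The functions $\lambda_i^{-1}\xi_i$ are orthonormal in $H^1$. For $K=B$, use \eqref{eq:sp2} with $x_i=\by_{I_{l_i}}$, together with \eqref{eq:blocks}. The error in a piece with $P>N$ is
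\[
\lessapprox\Theta_{\bmu,k}|\by^\bmu|\prod_{i=1}^k(4C_0l_i)\cdot\frac PN\,P^{-\beta}.
\]
Summation by \eqref{eq:low} and \eqref{eq:levels} bounds the total by
\[
\lessapprox\max_{N\le P\le N^2}\frac{P^{1-\beta}}N=N^{-\min\{\beta,2\beta-1\}}.
\]
For $K=Q$, use \eqref{eq:spinf} and $\|\by_{I_l}\|_\infty\le C_02^{-(\beta+1/2)l}$ instead. Since $\beta>1/2$, the same summation gives
\[
\lessapprox\sup_{P\ge N}\frac PN\,N^{1/2}P^{-\beta-1/2}=N^{-\beta}.
\]
Together with Steps 1 and 2, this shows $\err(\tilde\cG)\lessapprox N^{-\rho_K}$.\qed

\section{Proof of Theorem~\ref{thm:NN}}\label{sec:NN}
\subsection{Auxiliary results}
For $s>d/2$, the space $H^s$ is an algebra. By duality and interpolation, multiplication is continuous from $H^s\times H^\sigma$ to $H^\sigma$ for $|\sigma|\le s$.

Put $\cR(a)=\sum_{k\ge0}(-\Pi a)^k\Pi$. This operator is self-adjoint on $L^2$, and it inverts $I+\Pi a$ on gradient fields. Since $0<1+a<2$,
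\begin{equation}\label{eq:pos}
\dup F{\cR(a)F}\ge\tfrac12\|\Pi F\|_{L^2}^2 .
\end{equation}

\begin{lemma}\label{lem:reg}
Let $s>d/2$, $\|a\|_\cA\le\kappa$ and $\|a\|_{H^s}\le M$. Then $\cR(a)$ is bounded on $H^\sigma$ for $|\sigma|\le s$, and $\sum_k(-S_L\Pi a)^k$ is bounded on $H^s$. The bounds depend only on $d$, $s$, $\kappa$ and $M$.
\end{lemma}
\begin{proof}
The Fourier coefficients of $(\Pi a)^kF$ and of $(S_L\Pi a)^kF$ are dominated by $|\hat a|*\dots*|\hat a|*|\hat F|$. Use $\langle m_0+\dots+m_k\rangle^s\le(k+1)^s\sum_i\langle m_i\rangle^s$ and Young's inequality. Both functions then have $H^s$ norm at most
\[
(k+1)^s\big(\kappa^k\|F\|_{H^s}+k\kappa^{k-1}M\|F\|_\cA\big).
\]
This is summable in $k$, and $\|F\|_\cA\lesssim\|F\|_{H^s}$. The other values of $\sigma$ follow by self-adjointness and interpolation.
\end{proof}

\subsection{Upper bound}
Fix $s\in(d/2,\alpha)$, so that $K$ is bounded in $H^s$. Put $\sigma=\min\{1-t,s\}$. For an integer $L\ge2$, let $a_L=S_La$, and let $w_L$ be the fixed point of
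\begin{equation}\label{eq:iter}
F\mapsto S_Lv-S_L\Pi(a_LF).
\end{equation}
Lemma~\ref{lem:reg} gives $\|w_L\|_{H^s}\lesssim1$. With $w=\nabla\cG(a)$,
\[
(I+\Pi a)(w-w_L)=(I-S_L)\big(v-\Pi(a_Lw_L)\big)-\Pi\big((a-a_L)w_L\big).
\]
The right-hand side is a gradient field, and its $H^{-\sigma}$ norm is $O(L^{-s-\sigma})$. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:galerkin}
\|w-w_L\|_{H^{t-1}}\le\|w-w_L\|_{H^{-\sigma}}\lesssim L^{-s-\sigma}.
\end{equation}

We now emulate the iteration, following \cite{KLM,La}. The map \eqref{eq:iter} contracts by the factor $\kappa$ in $L^2$. Starting at $0$, it takes $O(\log L)$ steps to approximate $w_L$ with error $O(L^{-2\alpha})$. In each step, $a_LF$ is determined by its values on a dyadic grid with more than $4L$ and at most $8L$ points per direction. By the fast Fourier transform, one step consists of $O(L^d)$ scalar products and $O(\log L)$ real affine maps with $O(L^d)$ nonzero entries each.

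By \cite[Prop.~3]{Ya}, the product on $[-M,M]^2$, $M\ge1$, can be approximated with error $\eps\in(0,1/2)$ by a ReLU NN of size and depth $O(\log(M/\eps))$. We take $\eps=L^{-2\alpha}$ and $M=CL^{d/2}$. By the discrete Parseval identity, each step is then perturbed by at most $\sqrt d\,\eps$ in $L^2$. Inductively, the perturbed iterates stay within $\sqrt d\,\eps/(1-\kappa)$ of the exact ones. They are thus bounded in $L^2$, and their grid values lie in $[-M,M]$ if $C$ is large enough.

The conversions between $\by$ and $\hat a$, and between a gradient field and the coordinates of its potential, are linear maps with $O(L^d)$ nonzero entries. Values are passed through layers by $x=\max\{x,0\}-\max\{-x,0\}$, which multiplies the size by at most a multiple of the depth. The resulting NN has size $L^d(\log L)^{O(1)}$. By \eqref{eq:galerkin}, its error is $O(L^{-s-\sigma})$. Finally, $(s+\sigma)/d\to\rho_{\rm NN}$ as $s\to\alpha$.

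\subsection{Lower bound}
As before, assume $v_1\not\equiv0$, and fix $m_0$ with $\hat v_1(m_0)\ne0$. Consider the indices $j$ with
\[
m(j)\in[AL,(A+1)L]\times[L,2L]^{d-1}.
\]
All frequencies of $\xi_j$ other than $m(j)$ have distance at least $2L$ from $m(j)$. As $L\to\infty$, the Fourier coefficient of $\Pi(\xi_jv)$ at $m(j)+m_0$ therefore equals
\[
\big(e_1e_1^\top+O(1/A)\big)\big(\hat\xi_j(m(j))\,\hat v(m_0)+o(1)\big),\qquad|\hat\xi_j(m(j))|=2^{-d/2}.
\]
Fix $A$ large. Then $\|\Pi(\xi_jv)\|_{H^{-\sigma}}\gtrsim L^{-\sigma}$ for each fixed $\sigma\ge0$ and all large $L$.

There are at least $2L^d$ such indices, and an NN of size $N$ reads at most $N$ coordinates. Take $L$ large with $N\le n:=L^d\lesssim N$, and select $n$ of these indices that are not read. Let $a=\eta\sum_j\epsilon_j\xi_j$, summed over the selected indices, with signs $\epsilon_j$ and $\eta=c_0n^{-\beta-1/2}$. For small $c_0$ we have $\pm a\in K$ and $\|a\|_{H^\alpha}\lesssim1$. By the parallelogram law, the signs can be chosen so that
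\begin{equation}\label{eq:unread}
\|\Pi(av)\|_{H^{-\sigma}}\gtrsim\eta n^{1/2}L^{-\sigma}\simeq L^{-\alpha-\sigma}.
\end{equation}
The surrogate takes the same value at $a$, $-a$ and $0$. Hence $w_\pm=\nabla\cG(\pm a)$ satisfy $\|w_\pm-v\|_{H^{t-1}}\lesssim\err(\tilde\cG)$.

If $1-t\le\alpha$, take $\sigma=1-t$. We have $\Pi(av)=-(I+\Pi a)(w_+-v)$, and $I+\Pi a$ is uniformly bounded on $H^{-\sigma}$. So \eqref{eq:unread} gives $\err(\tilde\cG)\gtrsim L^{-(\alpha+1-t)}$.

If $1-t>\alpha$, take $\sigma=0$. From $w_\pm-v=\mp\Pi(aw_\pm)=\mp\cR(\pm a)(av)$ we obtain
\[
\dup{w_\pm-v}v=\mp\dup{av}v+\dup{av}{\cR(\pm a)(av)}.
\]
Add the two identities and use that $v$ is smooth. By \eqref{eq:pos} and \eqref{eq:unread},
\[
\err(\tilde\cG)\gtrsim\|\Pi(av)\|_{L^2}^2\gtrsim L^{-2\alpha}.
\]
In both cases $\err(\tilde\cG)\gtrsim N^{-\rho_{\rm NN}}$.\qed

\section{Concluding remarks and further developments}\label{sec:concl}
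For small Sobolev balls around a constant coefficient, we have determined how far the rate \eqref{eq:HSZ} can be raised under Fourier encoding. A better analysis, with a suitable box and suitable index sets, takes sparse-grid interpolation to $\beta-1/2$ and no further. Giving up interpolation while keeping downward closed polynomials gains another $\min\{1/2,\beta-1/2\}$. The remaining gap to the neural rate is due to the architecture.

The lower bounds pass to every larger input set on which $\cG$ is defined. The upper bounds were proved only under the stated smallness conditions. The lower bounds for spectral surrogates approach their limiting exponents as the interaction order $k$ grows, so these exponents may be hard to observe at moderate sizes.

Several questions remain open. We do not know whether the bound $2\beta-1$ persists for sets of monomials that are not downward closed. Theorem~\ref{thm:best}(ii) is an existence result, and does not bound the number of PDE solves needed to find the surrogate. Finally, our arguments use the Fourier encoder in an essential way. They make no statement about localized or nonlinear encoders.

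\end{document}
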